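# Convolution and Local Minimax Theorems for Higher Order Influence Functions

Claude

*Autonomous unpublished manuscript*

*Key phrases:* U-statistics, influence functions, Bhattacharyya bound, convolution theorem, doubly robust functionals.

**Abstract.** Robins, Li, Tchetgen Tchetgen and van der Vaart attached to a smooth functional an efficient influence function of each order $m$. Its variance, the $m$th order Bhattacharyya bound, limits the precision of unbiased estimators. We give conditions under which it limits the precision of all estimators. We first prove a finite sample information inequality for scores of any order, in an arbitrary smooth model, with constants that do not depend on the dimension. From it we derive a convolution theorem and a local asymptotic minimax theorem, which allow rates slower than $n^{-1/2}$ and give exact constants. For doubly robust functionals, and for every $m\ge2$, we find exactly how large a neighborhood of the initial estimate must be for the $m$th order estimator to be efficient. When the two nuisance functions are known with sufficiently different accuracy, that estimator can be inefficient. For the expected conditional covariance we construct an efficient replacement.

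## 1 Introduction

Robins et al. (2008, 2016) extended scores, tangent spaces and efficient influence functions to all orders, and used them to construct U-statistic estimators in problems where the $\sqrt n$ rate is out of reach. One part of the first order theory was not extended. The first order efficient influence function owes its name to the convolution and local asymptotic minimax theorems of Hájek and Le Cam (see Bickel et al., 1993). At higher orders, efficiency was established only among exactly unbiased estimators. Yet most higher order estimators are biased, and Robins et al. (2016, Section 1) point out that tools for studying constants were lacking.

This paper supplies the two missing theorems. The expected conditional covariance $\psi=E\{\operatorname{cov}(A,Y\mid X)\}$ illustrates what they give. Suppose that under an initial estimate $P_0$ the covariate $X$ takes $k\gg n$ equally likely values, and that $A$ and $Y$ are bounded, with unit conditional variances and conditional correlation $\rho$. Suppose the true law is only known to satisfy $|dP/dP_0-1|\le\epsilon$, where $\epsilon\to0$. The $m$th order estimator has bias $O(\epsilon^{m+1})$ and variance

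$$\sigma^2\sim (m-2)!\,(1+\rho^2)\,k^{m-1}/n^m .$$

We show that if $\epsilon^{m+1}\ll\sigma\ll\epsilon^m$, then:

- the minimax mean squared error over all estimators is $\sigma^2\{1+o(1)\}$;
- the limit law of every regular estimator, on the scale $\sigma$, is a convolution with $N(0,1)$;
- no honest interval of nonrandom length is asymptotically shorter than the Wald interval.

The condition $\sigma\ll\epsilon^m$ cannot be weakened. If $E(Y\mid X)$ is known much more accurately than $E(A\mid X)$, the optimal constant can have $1-\rho^2$ in place of $1+\rho^2$.

The difficulty is that a degenerate higher order score is not the score of any path of product measures. We show that it is nearly the score of a path of *mixtures* of product measures. The mixing density is the matching polynomial of a hypergraph whose edges are the derivatives that make up the score.

Mixtures are the standard tool for lower bounds on rates (Birgé and Massart, 1995; Robins et al., 2009), often with matched moments (Lepski et al., 1999; Cai and Low, 2011). Rates in neighborhoods of an initial estimate were studied by Balakrishnan et al. (2023), and rates with many strata by Zeng et al. (2024). Liu et al. (2026) compare first and second order estimators in such neighborhoods. The efficiency results of Liu et al. (2017) and Koltchinskii and Zhilova (2021) concern regimes in which the higher order terms remove bias but add no variance in the limit, so that the relevant bound is of first order. Donoho and Nussbaum (1990) found the best constant among quadratic estimators of a quadratic functional.

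Two earlier ideas are closer to our method. One is the Bayesian Bhattacharyya inequality of Van Trees (1968), discussed in Remark 3. The other is to treat many nuisance parameters as random and apply first order theory to the mixture, as in Zhang (2005). We know of no earlier convolution theorem for influence functions of general order.

Section 2 contains the general theory. Section 3 reduces its conditions to an explicit criterion and applies the criterion to the doubly robust class. Section 4 treats unequal accuracies and Hölder restrictions. The longer proofs are in the Appendix.

Two comments on scope are needed. Our asymptotic results are local, as their first order counterparts are. For continuous covariates they concern the truncated parameter $\tilde\psi_k$ of Robins et al., which also underlies the bias tests of Liu et al. (2020). It equals $\psi$ under their working models, and always for discrete covariates. We do not obtain the sharp constant for $\psi$ itself over a fixed Hölder ball, where truncation bias and standard error are of the same order.

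Throughout, $m$ is fixed and all else may depend on $n$. The letter $C$ denotes constants that do not depend on $n$, and $N$ is a standard normal variable. We write $R_n=\inf_T\sup_P\{E_P(T-\psi(P))^2\}^{1/2}$ for the minimax risk over the model under discussion.

## 2 Theory of Higher Order Efficiency

A *cube* is a submodel $\{P_\zeta:\zeta\in[-1,1]^K\}$ in which the joint density $q_\zeta$ of the data is positive and $m$ times continuously differentiable in $\zeta$, with derivatives dominated by an integrable function. Let $\alpha$ range over subsets of $\{1,\dots,K\}$ with $1\le|\alpha|\le m$. Put

$$\partial^\alpha=\prod_{i\in\alpha}\frac{\partial}{\partial\zeta_i},\qquad \mathbb S_\alpha(\zeta)=\frac{\partial^\alpha q_\zeta}{q_\zeta}.$$

These are the higher order scores of Robins et al. Repeated derivatives in one direction are obtained by writing a coordinate as the average of $m$ new ones.

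We suppose that $\psi(\zeta)$ is $m$ times continuously differentiable and has an $m$th order influence function $\mathbb{IF}_m(\zeta)$. This has mean zero and satisfies

$$\partial^\alpha\psi(\zeta)=E_\zeta[\mathbb{IF}_m(\zeta)\,\mathbb S_\alpha(\zeta)].\tag{1}$$

The efficient influence function $\mathbb{IF}^{\rm eff}_m$ is its projection on the closed span of the model's scores of order at most $m$.

**Definition 1.** For a nonzero array $c=(c_\alpha)$, let

$$\mathbb S_c=\sum_\alpha c_\alpha\mathbb S_\alpha,\qquad \psi_c=\sum_\alpha c_\alpha\partial^\alpha\psi .$$

The *load* of $c$ is $\|c\|=\max_i\sum_{\alpha\ni i}|c_\alpha|$. A number $\Lambda$ is an *envelope* for $c$ if there are $v_\alpha\ge0$ with $\sum v_\alpha=\Lambda^2$ such that, for all $\zeta$ and all real $u_\alpha$,

$$\operatorname{var}_\zeta\Big(\sum_\alpha u_\alpha c_\alpha\mathbb S_\alpha\Big)\le\sum_\alpha v_\alpha u_\alpha^2 .\tag{2}$$

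An envelope guards against cancellation among the terms of $\mathbb S_c$. For uncorrelated scores one can take $v_\alpha=c_\alpha^2\sup_\zeta\operatorname{var}_\zeta\mathbb S_\alpha$.

**Theorem 2 (Higher Order Information Inequality).** *There are constants $\kappa_m,C_m>0$, depending only on $m$, with the following property. Suppose $\operatorname{sd}_\zeta(\mathbb{IF}_m)\le\bar\sigma$ on a cube. Let $c$ have envelope $\Lambda$, and let $\kappa=\|c\|^{1/(m+2)}\le\kappa_m$. Then the minimax risk over the cube satisfies*

$$R_n\ \ge\ \frac{\inf_\zeta\psi_c(\zeta)-C_m\Lambda\bar\sigma\sqrt\kappa}{\sup_\zeta\operatorname{sd}_\zeta(\mathbb S_c)+C_m\Lambda\sqrt\kappa+\kappa}.$$

**Remark 3.** Without the terms in $\kappa$, this is the Cauchy–Schwarz bound for unbiased estimators. The Bayesian Bhattacharyya inequality with a product prior also allows bias, but at a price of order $\sum_\alpha c_\alpha^2$. In the example of the Introduction, that sum is of order $(k/n\epsilon^2)^m$ and diverges. The load is of order $\sigma/\epsilon^m$ and tends to zero.

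**Definition 4.** An estimator $T$ is *regular* on a model $\mathcal M_n$, at scale $\sigma$ and with limit $L$, if $\{T-\psi(P)\}/\sigma$ converges in law to $L$ along every sequence $P\in\mathcal M_n$. An estimator $\hat\psi$ is *efficient* on $\mathcal M_n$ if:

(a) it is regular with limit $N(0,1)$;

(b) for every estimator $T$ and every loss $\ell(x)\ge0$ that is a nondecreasing function of $|x|$,

$$\liminf_n\ \sup_{P\in\mathcal M_n}E_P\,\ell\Big(\frac{T-\psi(P)}{\sigma}\Big)\ge E\,\ell(N);$$

(c) the limit of every regular estimator is $N(0,1)*L'$ for some law $L'$.

Taking $\ell(x)=1\{|x|>z\}$ in (b) gives the optimality of the Wald interval stated in the Introduction.

**Theorem 5 (Higher Order Convolution and Minimax Theorem).** *Suppose that, uniformly over a sequence of cubes:*

*Ci) $\|c\|\to0$, $\Lambda=O(1)$ and $\operatorname{var}_\zeta(\mathbb{IF}_m)=O(\sigma^2)$;*

*Cii) $\operatorname{var}_\zeta(\mathbb S_c)\to1$ and $\psi_c(\zeta)/\sigma\to1$.*

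*Then $\liminf R_n/\sigma\ge1$. Suppose also that, uniformly:*

*Ciii) the largest eigenvalue of the Fisher information matrix of the whole sample for $\zeta$ tends to zero.*

*Then, on any model containing the cubes, every estimator that is regular at scale $\sigma$ with limit $N(0,1)$ is efficient.*

**Remark 6.** By (1), Cii) holds if, uniformly, $\operatorname{var}_\zeta(\mathbb{IF}_m^{\rm eff})\sim\sigma^2$ and $\mathbb S_c-\mathbb{IF}_m^{\rm eff}/\sigma\to0$ in mean square. Thus the Bhattacharyya bound applies to all estimators when the standardized efficient influence function is a score of small load and bounded envelope.

For $m=1$, take a smooth one-dimensional submodel with parameter $\delta K^{-1}\sum_i\zeta_i$. The load is of order $(\delta\sqrt n)^{-1}$, and Ciii) holds for $K\gg n\delta^2$. So small load generalizes the usual requirement that the neighborhood be wide compared with $n^{-1/2}$.

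## 3 Efficiency for a Class of U-Statistic Estimators

### 3.1 The class of estimators

Let $O_1,\dots,O_n$ be i.i.d. Fix a law $P_0$, which may be an initial estimate from a separate training sample, and put

$$\mathcal N(\epsilon)=\{P:\ |dP/dP_0-1|\le\epsilon\}.$$

For functions $e=(e_1,\dots,e_K)$, let $\mathbb U_\alpha(e)$ be the sum of $\prod_{i\in\alpha}e_i(O_{t_i})$ over all choices of distinct indices $t_i$. Let $\mathbb V_\alpha(e)$ be the corresponding average.

Given $f_1,\dots,f_K$, put $\bar f_i=f_i-P_0f_i$. We consider estimators

$$\hat\psi=\psi(P_0)+\sum_\alpha a_\alpha\mathbb V_\alpha(\bar f)=\psi(P_0)+\sigma\sum_\alpha s_\alpha\mathbb U_\alpha(\bar f),\tag{3}$$

where $\sigma^2=\operatorname{var}_0(\hat\psi)$ and $s_\alpha=a_\alpha(n-|\alpha|)!/(n!\,\sigma)$. A function may be listed more than once. The $m$th order estimator of a smooth function of finitely many expectations has this form, with Taylor coefficients as the $a_\alpha$.

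For numbers $\lambda_i$ we write $\lambda_\alpha=\prod_{i\in\alpha}\lambda_i$, and likewise for $\epsilon_i$. We use four assumptions.

**Ai)** $\sum_i|f_i|\le C$, and there are $\lambda_i$ with $nP_0|f_i|\le\lambda_i\le C$.

**Aii)** $\displaystyle\sum_{\gamma\ne\emptyset}\lambda_\gamma\Big(\sum_{\alpha\supseteq\gamma}|s_\alpha|\lambda_{\alpha\setminus\gamma}\Big)^2\le C$.

**Aiii)** The model $\mathcal M_n$ lies in $\mathcal N(\epsilon)$ with $\epsilon\to0$, and $\hat\psi$ has bias $o(\sigma)$ uniformly on it. For some amplitudes $0\le\epsilon_i\le\epsilon$, the model contains the cube

$$dP_\zeta=\Big(1+\sum_i\epsilon_i\zeta_i\bar f_i\Big)dP_0 .$$

**Aiv)** For some collection $\mathcal A$ of sets,

$$\sum_{\alpha\notin\mathcal A}s_\alpha^2\lambda_\alpha\to0,\qquad \max_i\sum_{\alpha\in\mathcal A,\ \alpha\ni i}\frac{|s_\alpha|}{\epsilon_\alpha}\to0 .$$

Ai) describes the sparse regime, in which each $f_i$ sees a bounded number of observations on average. Aii) rules out a variance made small by cancellation. Aiv) is the load condition, after terms of negligible variance have been set aside.

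**Theorem 7.** *Assume Ai)–Aiii).*

*(a) If Aiv) holds, then $\hat\psi$ is efficient on $\mathcal M_n$ and $R_n\sim\sigma$.*

*(b) Suppose in addition that:*

- *each $i$ lies in at most $C$ sets with $s_\alpha\ne0$;*
- *the corresponding $\mathbb U_\alpha(\bar f)$ are uncorrelated under $P_0$, with variances at least $\lambda_\alpha/C$;*
- *$n|P\bar f_i|\le C\epsilon_i\lambda_i$ on $\mathcal M_n$.*

*Then Aiv) is also necessary for $R_n\sim\sigma$.*

Asymptotic normality is part of the conclusion of (a). In the applications we verify the assumptions with the following lemma.

**Lemma 8.** *Suppose $k\ge n/C$, $K\le Ck$, $\lambda_i=Cn/k$ and $\sigma^2\ge k^{m-1}/(Cn^m)$. Suppose also that*

$$\max_i\sum_{\alpha\ni i,\ |\alpha|=j}|a_\alpha|\le Ck^{j-1},\qquad j=1,\dots,m.\tag{4}$$

*Then Aii) holds, and the terms of order $j$ contribute $O\{k^{j-1}/(n^j\sigma^2)\}$ to $\sum s_\alpha^2\lambda_\alpha$. The maximum in Aiv) is at most $C\sigma/\min_{\alpha\in\mathcal A}\epsilon_\alpha$.*

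*Proof.* Put $r_j=k^{j-1}/(n^j\sigma)$, so that $r_j\le C\sigma$. Let $T_{\gamma j}$ be the sum of $|s_\alpha|$ over $\alpha\supseteq\gamma$ with $|\alpha|=j$. By (4), $T_{\gamma j}\le Cr_j$ and $\sum_{\gamma\neq\emptyset}T_{\gamma j}\le Ckr_j$. As $n/k\le C$, order $j$ contributes at most

$$C(n/k)^jkr_j^2=Ck^{j-1}/(n^j\sigma^2)$$

to the sum in Aii), which dominates $\sum s_\alpha^2\lambda_\alpha$. The last claim follows from $T_{\{i\}j}\le C\sigma$. ∎

### 3.2 Doubly robust functionals

A functional in the class of Robins et al. (2016, Section 3) has first order influence function $H(b,p)-\psi$, where

$$H(b,p)=bpH_1+bH_2+pH_3+H_4 .$$

Here $b$ and $p$ are functions of $X$, and $H_1,\dots,H_4$ are known functions of $O$. Let $\hat b,\hat p$ be the values of $b,p$ at $P_0$. For weights $\dot b(X),\dot p(X)$ chosen by the analyst, put

$$\hat H=H(\hat b,\hat p),\quad U=(H_1\hat p+H_2)\dot b,\quad V=(H_1\hat b+H_3)\dot p,\quad G=\dot b\dot pH_1 .$$

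We assume that these four variables are bounded by $C$. They satisfy $E_0(U\mid X)=E_0(V\mid X)=0$.

**Example 1: Expected conditional covariance.** One can take $U=A-\hat p$, $V=Y-\hat b$, $G=1$ and $\hat H=UV$.

**Example 2: Mean of an outcome missing at random.** Let $A$ indicate that $Y$ is observed, and let $\hat\pi=P_0(A=1\mid X)$. One can take $G=A/\hat\pi$, $U=G-1$, $V=G(Y-\hat b)$ and $\hat H=\hat b+V$.

Let $\varphi=(\varphi_1,\dots,\varphi_k)^T$ be functions of $X$. Put

$$\mathbf u=P[U\varphi],\qquad \mathbf v=P[V\varphi],\qquad \Sigma=P[G\varphi\varphi^T].$$

The truncated parameter is $\tilde\psi_k(P)=P\hat H-\mathbf u^T\Sigma^{-1}\mathbf v$.

Write $\Sigma_0$ for $\Sigma$ at $P_0$, and $\Omega=\Sigma_0^{-1}$. The estimator of Robins et al. is

$$\hat\psi_{m,k}=\mathbb P_n\hat H+\sum_{j=2}^m\mathbb{IF}_{jj},$$

where $\mathbb{IF}_{jj}$ is the U-statistic with kernel

$$(-1)^{j-1}(U\varphi^T)_1\,\Omega\prod_{t=3}^j\Big[\{(G\varphi\varphi^T)_t-\Sigma_0\}\Omega\Big](\varphi V)_2 .\tag{5}$$

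We call the basis *local* if:

- $|\varphi_l|\le C\sqrt k$;
- the supports cover the covariate space and each has $P_0$-probability at most $C/k$;
- each support meets at most $C$ others;
- the absolute row sums of $\Omega$ are at most $C$.

The last condition holds for compact wavelets and B-splines when $\Sigma_0$ has eigenvalues bounded away from zero, because the entries of $\Omega$ then decay exponentially (Demko et al., 1984).

We also assume that the top order term is nondegenerate:

$$\operatorname{var}_0(\mathbb{IF}_{mm})\ge k^{m-1}/(Cn^m).\tag{6}$$

This is the order given by Robins et al. for compact wavelets. We verify it for strata in Section 3.3.

**Theorem 9.** *Let $m\ge2$ and $k\ge n/C$, let the basis be local, and assume (6). Put $\sigma^2=\operatorname{var}_0(\hat\psi_{m,k})$. Suppose $\epsilon\to0$ and $\epsilon^{m+1}=o(\sigma)$, and consider estimation of $\tilde\psi_k$ on $\mathcal N(\epsilon)$.*

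*(a) If $\sigma=o(\epsilon^m)$, then $\hat\psi_{m,k}$ is efficient and $R_n\sim\sigma$.*

*(b) Otherwise $\liminf R_n/\sigma<1$.*

Here $\sigma^2$ is the $m$th order Bhattacharyya bound for $\tilde\psi_k$ at $P_0$, and $\epsilon^m$ is the order of the bias bound for $\hat\psi_{m-1,k}$. So the estimator is efficient exactly when its standard error is small compared with the bias that its last term is meant to remove.

### 3.3 Models with many strata

Let $X\in\{1,\dots,k\}$, with $g_l=P_0(X=l)\asymp1/k$ and $\bar G_l=E_0(G\mid X=l)\asymp1$. Take $\varphi_l=\sqrt k\,1_l$, where $1_l=1\{X=l\}$. This basis is local, and $\tilde\psi_k=\psi$. Assume that $E_0(U^2\mid X)$ and $E_0(V^2\mid X)$ are bounded away from zero.

Up to sign, the kernel of $\mathbb{IF}_{mm}$ is

$$\sum_l(g_l\bar G_l)^{1-m}\,(1_lU)\otimes(1_lV)\otimes(1_lG-g_l\bar G_l)^{\otimes(m-2)} .$$

Dropping the constants $g_l\bar G_l$ from the last factors changes it by a kernel of squared norm $O(k^{m-2})$. The variance of a degenerate U-statistic is $(n-m)!/n!$ times the sum of the inner products of its kernel with all its permutations. Therefore

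$$\operatorname{var}_0(\mathbb{IF}_{mm})\sim n^{-m}\sum_l g_l^{2-m}\,\bar G_l^{\,2-2m}\operatorname{per}(\Gamma_l),\tag{7}$$

where $\Gamma_l$ is the $m\times m$ matrix of second moments of $(U,V,G,\dots,G)$ given $X=l$, and per denotes the permanent.

The permanent of a positive semidefinite matrix is at least the product of the permanents of its diagonal blocks (Lieb, 1966). Also $\sum_lg_l^{2-m}\ge k^{m-1}$ by convexity. So the right side of (7) is at least

$$c_0\,(m-2)!\,k^{m-1}/n^m,\tag{8}$$

where $c_0>0$ does not depend on $m$. This proves (6).

**Corollary 10.** *In the setting of this subsection, suppose $k\asymp n$. Then $nR_n^2\to\infty$ on $\mathcal N(\epsilon)$ for every fixed $\epsilon\in(0,1)$.*

*Proof.* Fix $m$ and apply Theorem 9 on $\mathcal N(n^{-1/(2m+1)})$, which is eventually contained in $\mathcal N(\epsilon)$. If $k/n\ge\delta$, then (8) gives $\liminf nR_n^2\ge c_0(m-2)!\,\delta^{m-1}$. Let $m\to\infty$. ∎

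Thus $\sqrt n$-consistency fails even when the strata are balanced and the average number of subjects per stratum is an arbitrarily large constant.

## 4 Constants and Minimaxity in Restricted Models

### 4.1 More efficient estimators

The nuisance functions are usually estimated with different accuracies. Some parts of the influence function may then have small load while others do not, and the latter should be removed.

**Example 1 (continued).** Keep the stratified setting and let $k/n\to\infty$. Let $\nu_{A,l}$, $\nu_{Y,l}$ and $\nu_{AY,l}$ be the conditional variances and covariance under $P_0$. Assume that $\nu_{A,l}\nu_{Y,l}-\nu_{AY,l}^2$ is bounded away from zero.

Let $\epsilon_b\le\epsilon_p$, and let $\epsilon=\max(\epsilon_p,\epsilon_g)\to0$. Let $\mathcal M_n$ consist of the $P\in\mathcal N(\epsilon)$ with

$$|b-\hat b|\le\epsilon_b,\qquad |p-\hat p|\le\epsilon_p,\qquad |\Delta_l|\le\epsilon_g ,$$

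where $\Delta_l=P(X=l)/g_l-1$.

On stratum $l$, put $U^\perp=U-(\nu_{AY,l}/\nu_{Y,l})V$. Define $\hat\psi^\perp_{m,k}$ by replacing $U$ with $U^\perp$ in the term of order $m$ only.

**Theorem 11.** *Let $m\ge 2$, put $\tau=(k^{m-1}/n^m)^{1/2}$, and suppose*

$$\epsilon_b\epsilon_p\epsilon_g^{m-1}\ll\tau\ll\epsilon_b\epsilon_p\epsilon_g^{m-2}.$$

*(a) If $\tau\ll\epsilon_b^2\epsilon_g^{m-2}$, then $\hat\psi_{m,k}$ is efficient on $\mathcal M_n$, and*

$$R_n^2\sim\frac{(m-2)!}{n^m}\sum_lg_l^{2-m}\big(\nu_{A,l}\nu_{Y,l}+\nu_{AY,l}^2\big).$$

*(b) If $\tau\gg\epsilon_b^2\epsilon_g^{m-2}$, then $\hat\psi^\perp_{m,k}$ is efficient on $\mathcal M_n$, and*

$$R_n^2\sim\frac{(m-2)!}{n^m}\sum_lg_l^{2-m}\big(\nu_{A,l}\nu_{Y,l}-\nu_{AY,l}^2\big).$$

*Proof.* Summing a geometric series, the bias of $\hat\psi_{m,k}$ is

$$\sum_lg_l(1+\Delta_l)(b-\hat b)_l(p-\hat p)_l(-\Delta_l)^{m-1}=o(\tau).$$

Passing to $\hat\psi_{m,k}^\perp$ changes the mean by $O(\epsilon_b^2\epsilon_g^{m-2})$, which is $o(\tau)$ in case (b). Orders below $m$ contribute negligible variance because $k\gg n$. The two displayed variances therefore follow from (7), applied with $U$ and with $U^\perp$.

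Write either estimator in the form (3), using the following functions and amplitudes, where $\delta$ is a small constant:

- $1_lU^\perp$, with amplitude $\delta\epsilon_p$;
- two copies of $1_lV$, with amplitude $\delta\epsilon_b$;
- $m-2$ copies of $1_l$, with amplitude $\delta\epsilon_g$;
- $1_l\hat H$, with amplitude zero.

Then Ai) and (4) hold. The variables $1$, $V$ and $U^\perp$ are orthogonal given $X$. Hence on the cube

$$|b-\hat b|\le C\delta\epsilon_b,\qquad|p-\hat p|\le C\delta\epsilon_p,\qquad|\Delta_l|\le C\delta\epsilon_g ,$$

and $|dP_\zeta/dP_0-1|\le C\delta\epsilon$. So Aiii) holds for small $\delta$.

Let $\mathcal A$ consist of the terms of order $m$. Their $\epsilon_\alpha$ are at least a constant times $\epsilon_b^2\epsilon_g^{m-2}$ in case (a), and a constant times $\epsilon_b\epsilon_p\epsilon_g^{m-2}$ in case (b). Lemma 8 gives Aii) and Aiv), and Theorem 7 applies. ∎

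With a constant conditional correlation $\rho$, the relative efficiency of $\hat\psi_{m,k}$ in case (b) is $(1-\rho^2)/(1+\rho^2)$.

### 4.2 Hölder restrictions

Robins et al. (2016, Section 4.1.1) observed that a Hölder restriction does not change the tangent space. It does change the size of the cubes that fit in the model, and therefore the load. We show this in the example for which they compared unbiased estimators.

Let $Y$ be binary, let $X$ be known to be uniform on $[0,1]^d$, and let $b=E(Y\mid X)$ lie in the Hölder ball $H(\beta,C_b)$, with $\beta<d/4$. Fix $b_0$ in a strictly smaller ball, bounded away from 0 and 1.

Let $\varphi_1,\dots,\varphi_k$, $k=2^{Jd}$, be orthonormal boundary-corrected compact scaling functions at level $J$, with regularity and approximation order greater than $\beta$. Let $\Pi_k$ be the projection on their span. The target is $\tilde\psi_k=\int(\Pi_kb)^2$. With $V=Y-b_0(X)$, the unbiased locally efficient estimator is

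$$\hat\psi=\int(\Pi_kb_0)^2+2\,\mathbb P_n[V\,\Pi_kb_0]+\frac1{n(n-1)}\sum_{t\ne t'}V_t\,\Pi_k(X_t,X_{t'})\,V_{t'} .$$

**Theorem 12.** *Let $k\ge n$ and $k^{-\beta/d}\le\epsilon\to0$. Consider the model $\{b\in H(\beta,C_b):\|b-b_0\|_\infty\le\epsilon\}$. If $k=o(n^{2d/(d+4\beta)})$, then $\hat\psi$ is efficient and $R_n\sim\sigma$. Otherwise $\liminf R_n/\sigma<1$.*

The boundary is the truncation level that gives the minimax rate for $\int b^2$.

## 5 Appendix

Write $\operatorname{osc}_jF$ for the largest change in a function $F$ on $[-1,1]^K$ when only $\zeta_j$ is varied.

The next lemma constructs the prior. Its positivity argument is the induction familiar from the Lovász local lemma (Shearer, 1985; Scott and Sokal, 2005). Its variance bound is the Poincaré inequality under Dobrushin's condition (Wu, 2006). We include both arguments.

**Lemma 13.** *Let $\kappa=\|c\|^{1/(m+2)}\le\kappa_m:=\{4m(2m+1)\}^{-1}$. For $|t|\le1/\kappa$ there are positive probability densities $\pi_t$ on $[-1,1]^K$, polynomial in $t$, and functions $w_{\alpha t}(\zeta)$, such that for every $m$ times continuously differentiable $F$,*

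$$\frac d{dt}\int F\pi_t=\int\sum_\alpha w_{\alpha t}\,c_\alpha\,\partial^\alpha F\ \pi_t,\tag{9}$$

$$\int(w_{\alpha t}-1)^2\pi_t\le C\kappa,\qquad \operatorname{var}_{\pi_t}(F)\le C\int|\nabla F|^2\pi_t .\tag{10}$$

*The constant depends only on $m$.*

*Proof.* Put $\phi(x)=\min\{1,(1-|x|)/\kappa\}$ and $\chi=-\phi'$. Then $\phi(\pm1)=0$, $|\chi|\le1/\kappa$ and $\int_{-1}^1\chi=0$. For $I\subseteq\{1,\dots,K\}$ define

$$x_\alpha=t\,c_\alpha\prod_{i\in\alpha}\chi(\zeta_i),\qquad Z_I=\sum_{\mathcal F}\ \prod_{\alpha\in\mathcal F}x_\alpha ,$$

where $\mathcal F$ ranges over the families of pairwise disjoint sets $\alpha\subseteq I$, including the empty family. Write $Z$ for $Z_I$ when $I$ is the full set, and $Z_{-\alpha}$ when $\alpha$ has been removed. Let $\pi_t=2^{-K}Z$. Each nonempty family integrates to zero, so $\int\pi_t=1$.

*Positivity.* The bounded functions form a Banach algebra under the norm

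$$\|F\|_*=\|F\|_\infty+\sum_j\operatorname{osc}_jF .$$

Put $\eta=2(2m+1)\kappa\le1/(2m)$. For every $i$,

$$\sum_{\alpha\ni i}\|x_\alpha\|_*\le(2m+1)\,|t|\,\|c\|\,\kappa^{-m}\le\eta/2 .$$

We claim, by induction on $|I|$, that $Z_I>0$ and

$$\|Z_I/Z_{I\setminus i}-1\|_*\le\eta\qquad(i\in I).\tag{11}$$

Separating the families according to the set, if any, that contains $i$ gives

$$\frac{Z_I}{Z_{I\setminus i}}-1=\sum_{\alpha:\ i\in\alpha\subseteq I}x_\alpha\,\frac{Z_{I\setminus\alpha}}{Z_{I\setminus i}} .$$

Each ratio on the right is a product of at most $m-1$ inverses of ratios covered by the induction hypothesis. Its norm is therefore at most $(1-\eta)^{1-m}\le2$. This proves (11), and with it positivity.

*The derivative.* We have

$$\frac{\partial Z}{\partial t}=\sum_\alpha c_\alpha Z_{-\alpha}\prod_{i\in\alpha}\chi(\zeta_i),$$

and $Z_{-\alpha}$ does not depend on the coordinates in $\alpha$. Integrating by parts once in each of those coordinates gives (9), with

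$$w_{\alpha t}=\frac{Z_{-\alpha}}{Z}\prod_{i\in\alpha}\phi(\zeta_i).$$

By (11), $|Z_{-\alpha}/Z-1|\le C\kappa$. The conditional density of $\zeta_i$ given the other coordinates is $r_i/2$, where $r_i=Z/Z_{-\{i\}}$ lies in $[1/2,3/2]$. So $\phi(\zeta_i)\ne1$ with probability at most $3\kappa/2$. This gives the first bound in (10).

*The variance.* Let $E_i$ be conditional expectation given the coordinates other than $i$, and let $\mathcal G=K^{-1}\sum_iE_i$. Then $\operatorname{osc}_i(E_iF)=0$. For $j\ne i$,

$$\operatorname{osc}_j(E_iF)\le\operatorname{osc}_jF+\operatorname{osc}_iF\cdot\operatorname{osc}_jr_i .$$

By (11), $\mathcal G$ therefore contracts $\sum_j\operatorname{osc}_jF$ by the factor $\theta=1-(1-\eta)/K$.

If $F$ has mean zero, it follows that $\|\mathcal G^rF\|_\infty=O(\theta^r)$ as $r\to\infty$. Since $\mathcal G$ is self-adjoint on $L_2(\pi_t)$, the spectral theorem gives $\langle F,\mathcal GF\rangle\le\theta\|F\|_2^2$. Equivalently,

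$$(1-\eta)\operatorname{var}_{\pi_t}(F)\le\sum_i\int(F-E_iF)^2\pi_t .$$

Each conditional density lies between $1/4$ and $3/4$. The Poincaré inequality on $[-1,1]$ thus bounds the $i$th term by $C\int(\partial F/\partial\zeta_i)^2\pi_t$. ∎

**Proof (Theorem 2).** Put $\mathbb S^t=\sum_\alpha w_{\alpha t}c_\alpha\mathbb S_\alpha$. By (2) and (10),

$$\int\operatorname{var}_\zeta(\mathbb S^t-\mathbb S_c)\,\pi_t\le C\Lambda^2\kappa.\tag{12}$$

By (1), (9) and the Cauchy–Schwarz inequality,

$$\Big|\frac d{dt}\int\psi\,\pi_t-\int\psi_c\,\pi_t\Big|\le C\Lambda\bar\sigma\sqrt\kappa .\tag{13}$$

Let $T$ have maximal root mean squared error $R$. We may take $T$ bounded, by truncating it to the range of $\psi$. Put $\mu(\zeta)=E_\zeta T$, so that $\partial^\alpha\mu=\operatorname{cov}_\zeta(T,\mathbb S_\alpha)$. Then

$$\frac d{dt}\int\mu\,\pi_t=\int\operatorname{cov}_\zeta(T,\mathbb S^t)\,\pi_t\le R\Big\{\sup_\zeta\operatorname{sd}_\zeta(\mathbb S_c)+C\Lambda\sqrt\kappa\Big\}.$$

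Integrate this bound and (13) over $[-1/\kappa,1/\kappa]$, and use $|\mu-\psi|\le R$ at the two endpoints. After multiplication by $\kappa/2$, the result is

$$\inf_\zeta\psi_c-C\Lambda\bar\sigma\sqrt\kappa\le R\Big\{\sup_\zeta\operatorname{sd}_\zeta(\mathbb S_c)+C\Lambda\sqrt\kappa+\kappa\Big\}.\qquad∎$$

**Proof (Theorem 5).** The first assertion follows from Theorem 2. For the second, let $\hat\psi$ be regular with limit $N(0,1)$. Let $Q_t$ be the law of the data with density $\bar q_t=\int q_\zeta\pi_t$, and write $E_t$ for its expectation. For each fixed $t$, this is defined when $n$ is large.

*The functional.* Put $a=\int\psi\pi_0$. By (13) and Cii),

$$\int\psi\,\pi_t=a+t\sigma+o(\sigma).$$

By (1), $|\nabla\psi|^2$ is at most $\operatorname{var}_\zeta(\mathbb{IF}_m)$ times the largest eigenvalue of the information matrix. By Ciii) this is $o(\sigma^2)$. So (10) gives

$$\{\psi(\zeta)-a\}/\sigma\to t\quad\text{in }\pi_t\text{-probability}.\tag{14}$$

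In particular, $W=(\hat\psi-a)/\sigma$ converges in law to $N(t,1)$ under $Q_t$.

*The information.* Let $D_t=\partial\log\bar q_t/\partial t$. Applying (9) to $F=q_\zeta$ shows that $D_t$ is the conditional expectation of $\mathbb S^t$ given the data. By (12) and Cii),

$$E_tD_t^2\le1+o(1),$$

uniformly for bounded $t$.

*Local asymptotic normality.* Take $t>0$; the case $t<0$ is the same. Let $h$ be bounded and smooth, with bounded derivative. Differentiating $E_sh(W-s)$ in $s$ gives

$$\int_0^tE_s[D_s\,h(W-s)]\,ds=E_th(W-t)-E_0h(W)+\int_0^tE_sh'(W-s)\,ds .$$

The right side tends to $tEh'(N)=tE[Nh(N)]$. Expanding the square, we obtain

$$\limsup_n\int_0^tE_s\{D_s-h(W-s)\}^2ds\le t\,E\{N-h(N)\}^2.\tag{15}$$

Next,

$$\frac{\partial}{\partial s}\big(\bar q_se^{-sW+s^2/2}\big)=\bar q_se^{-sW+s^2/2}\{D_s-(W-s)\}.$$

Fix $B>0$, and take $h(x)=x$ on $[-B-t,B+t]$. Then

$$\int_{|W|\le B}\big|\bar q_te^{-tW+t^2/2}-\bar q_0\big|\le e^{tB+t^2/2}\int_0^tE_s|D_s-h(W-s)|\,ds .$$

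The right side of (15) can be made arbitrarily small among such $h$. So the left side of the last display tends to zero. Since $W$ is tight and $B$ is arbitrary,

$$\log(dQ_t/dQ_0)=tW-t^2/2+o_{Q_0}(1).$$

*Conclusion.* Under this expansion, the Hájek–Le Cam theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5) state the following for any statistics $T'$.

1. If $T'-t$ converges in law to $L$ under $Q_t$ for every $t$, then $L=N(0,1)*L'$ for some $L'$.
2. For bounded continuous losses as in Definition 4,

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{t\in I}E_t\,\ell(T'-t)\ge E\,\ell(N).$$

Take $T'=(T-a)/\sigma$. By (14), the first statement gives (c), and the second gives (b) for bounded Lipschitz losses. A general loss is almost everywhere the increasing limit of such losses lying below it, so (b) follows by monotone convergence. ∎

For the next lemma, let $P\in\mathcal N(\epsilon)$ with $\epsilon\le1/2$, and write $h=dP/dP_0-1$. Define two families with mean zero under $P$:

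$$f_i^P=f_i-Pf_i,\qquad \tilde f_i=\bar f_i/(1+h).$$

**Lemma 14.** *Assume Ai).*

*(a) For $e=f^P$ or $e=\tilde f$, and every array $u$,*

$$\operatorname{var}_P\Big(\sum_\alpha u_\alpha\mathbb U_\alpha(e)\Big)\le C\sum_\alpha u_\alpha^2\lambda_\alpha .$$

*(b) Let $u$ satisfy Aii) in place of $s$, and put $B=\sum u_\alpha\mathbb U_\alpha(\bar f)$. The three variables*

$$B-E_PB,\qquad\sum u_\alpha\mathbb U_\alpha(f^P),\qquad\sum u_\alpha\mathbb U_\alpha(\tilde f)$$

*are within $C\epsilon$ of one another in $L_2(P^n)$. Each has variance $\operatorname{var}_0(B)+O(\epsilon)$.*

*Proof.* By the Cauchy–Schwarz inequality, $(\sum y_if_i)^2\le C\sum y_i^2|f_i|$. Give $\mathbb R^K$ the norm $(\sum y_i^2\lambda_i/n)^{1/2}$. Then the map $y\mapsto\sum y_ie_i\in L_2(P)$ has norm at most $C$, and so do its tensor powers up to order $m$. Degenerate U-statistics of different orders are uncorrelated. This proves (a).

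For (b), note that

$$\tilde f_i-f_i^P=-h\bar f_i/(1+h)+P_0(h\bar f_i).$$

So the corresponding map has norm at most $C\epsilon$. Replacing one tensor factor at a time shows that the last two variables are within $C\epsilon$ of each other.

To compare the first two, substitute $\bar f_i=f_i^P+P\bar f_i$, where $n|P\bar f_i|\le\epsilon\lambda_i$. Their difference is $\sum_{\gamma\ne\emptyset}r_\gamma\mathbb U_\gamma(f^P)$, with

$$|r_\gamma|\le\epsilon\sum_{\alpha\supsetneq\gamma}|u_\alpha|\lambda_{\alpha\setminus\gamma}.$$

By (a) and Aii), this difference has variance $O(\epsilon^2)$.

Finally, the symmetrized kernel of order $j$ of the third variable is that of $B$ divided by $\prod_{t\le j}\{1+h(o_t)\}$. Its squared norm under $P^j$ is thus $1+O(\epsilon)$ times the squared norm of the kernel of $B$ under $P_0^j$. ∎

**Lemma 15.** *Assume Ai)–Aiii), and let $B$ be as in Lemma 14(b). Suppose that, along a subsequence,*

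$$\sup_{P\in\mathcal M_n}|E_PB|\le C,\qquad\operatorname{cov}_0(\hat\psi/\sigma,B)\ge1/C .$$

*Then $\liminf R_n/\sigma<1$.*

*Proof.* By Lemma 14(b), the maximal mean squared error of $\hat\psi-\delta\sigma B$ is at most $\sigma^2\{1-2\delta/C+C'\delta^2+o(1)\}$ along the subsequence. Take $\delta>0$ small and fixed. ∎

**Proof (Theorem 7).** (a) By Lemma 14 and Aiii), $\hat\psi$ has mean squared error $\sigma^2\{1+o(1)\}$ uniformly. By the same lemma and Aiv), $\{\hat\psi-\psi(P)\}/\sigma$ differs by $o(1)$ in $L_2(P^n)$ from

$$M=\sum_{\alpha\in\mathcal A}s_\alpha\mathbb U_\alpha(f^P)=\sum_{j=1}^m\ \sum_{t_1,\dots,t_j\ \text{distinct}}\xi_j(O_{t_1},\dots,O_{t_j}),$$

where $\xi_j=\sum_{\alpha\in\mathcal A,\,|\alpha|=j}s_\alpha\bigotimes_{i\in\alpha}f_i^P$.

*Normality.* We use the method of moments. Related limit theorems are in Bhattacharya and Ghosh (1992). The proof of Lemma 14(a) gives $n^jP^j\xi_j^2\le C$. Put

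$$\vartheta=\max_i\sum_{\alpha\in\mathcal A,\ \alpha\ni i}|s_\alpha| ,$$

which tends to zero by Aiv). If any $r\ge1$ arguments of $\xi_j$ are fixed and the others are integrated out, then

$$n^{j-r}\int|\xi_j|\,dP^{j-r}\le C\vartheta.\tag{16}$$

To see this, bound each integrated factor using $nP|f_i^P|\le C$, and bound all fixed factors but one by $C$. For the remaining factor use $\sum_i|f_i^P|\le C$.

Expand a fixed moment of $M$ according to the pattern of coincidences among the indices. A pattern contributes zero unless each index occurs in at least two kernels. A pattern with $v$ distinct indices occurs $\{1+o(1)\}n^v$ times. Its expectation factors over connected components, where two kernels are adjacent if they share an index. Assign to each component one factor $n$ for each of its indices.

A component with two kernels has all its indices shared. Its value is bounded, and the sum over all such components is $\operatorname{var}_P(M)+o(1)$, which tends to 1.

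Consider a component with $r\ge3$ kernels. Choose two leaves $\xi,\xi'$ of a spanning tree, and use $|\xi\xi'|\le(\xi^2+\xi'^2)/2$. In the term containing $\xi^2$, the kernel $\xi'$ has disappeared. The remaining kernels are still connected, and they still contain every index.

Order the remaining kernels starting from $\xi$, so that each shares an index with an earlier one. Integrate in the reverse order. By (16), each of the $r-2$ later kernels gives a factor $C\vartheta$, and $\xi^2$ gives a factor $C$. The term containing $\xi'^2$ is treated in the same way. So the component is $O(\vartheta^{r-2})$.

Only pairings survive in the limit. Hence the moments of $M$ tend to those of $N$, uniformly in $P$, and $\hat\psi$ is regular with limit $N(0,1)$.

*Efficiency.* On the cube, the functional $\psi^\circ(\zeta)=E_\zeta\hat\psi$ is within $o(\sigma)$ of $\psi$, and it has influence function $\hat\psi-\psi^\circ(\zeta)$. It suffices to verify Ci)–Ciii) for $\psi^\circ$.

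The density of one observation is affine in $\zeta$. Therefore $\mathbb S_\alpha(\zeta)=\epsilon_\alpha\mathbb U_\alpha(\tilde f)$, with $\tilde f$ computed at $P_\zeta$. Take $c_\alpha=s_\alpha/\epsilon_\alpha$ on $\mathcal A$, and $c_\alpha=0$ elsewhere. Then $\|c\|\to0$ by Aiv), and Lemma 14(a) gives a bounded envelope with $v_\alpha=Cs_\alpha^2\lambda_\alpha$.

By Lemma 14(b) and Aiv), $\mathbb S_c-(\hat\psi-\psi^\circ)/\sigma\to0$ in mean square, uniformly in $\zeta$. This gives Ci) and Cii). Finally,

$$\operatorname{var}_\zeta\Big(\sum_iy_i\mathbb S_{\{i\}}\Big)\le C\epsilon^2\sum_iy_i^2 ,$$

which is Ciii).

(b) Suppose Aiv) fails. Let $\mathcal B_\eta=\{\alpha:|s_\alpha|>\eta\,\epsilon_\alpha\}$. If $\sum_{\mathcal B_\eta}s_\alpha^2\lambda_\alpha$ tended to zero for every $\eta>0$, we could let $\eta$ decrease slowly and obtain Aiv), since each $i$ lies in boundedly many sets. So for some $\eta$, this sum is bounded away from zero along a subsequence.

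Put $B=\sum_{\mathcal B_\eta}s_\alpha\mathbb U_\alpha(\bar f)$. Then $\operatorname{cov}_0(\hat\psi/\sigma,B)=\operatorname{var}_0(B)$ is bounded away from zero along that subsequence, and

$$|E_PB|\le C\sum_{\mathcal B_\eta}|s_\alpha|\epsilon_\alpha\lambda_\alpha\le\frac C\eta\sum_\alpha s_\alpha^2\lambda_\alpha\le C' .$$

Lemma 15 applies. ∎

**Proof (Theorem 9).** Choose a partition $I_1,\dots,I_k$ of the covariate space with $I_l$ inside the support of $\varphi_l$. Use the functions

$$\hat H1_{I_l},\qquad U\varphi_l/\sqrt k,\qquad V\varphi_l/\sqrt k,$$

together with $m-2$ copies of $G\varphi_l\varphi_{l'}/k$ for each ordered pair $(l,l')$ whose supports meet. There are $O(k)$ functions, and Ai) holds with $\lambda_i=Cn/k$.

Expanding (5) puts $\hat\psi_{m,k}$ in the form (3). A coefficient of order $j$ is $\pm k^{j-1}$ times a product of $j-1$ entries of $\Omega$ along a chain. Summing outward from any fixed link of the chain gives (4), because $\Omega$ is symmetric with bounded absolute row sums. So Lemma 8 gives Aii). By (6) and Lemmas 8 and 14(a), $\sigma^2\asymp k^{m-1}/n^m$.

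On $\mathcal N(\epsilon)$, the coordinates of $\mathbf u$ and $\mathbf v$ are $O(\epsilon/\sqrt k)$, and the absolute row sums of $\Sigma-\Sigma_0$ are $O(\epsilon)$. Thus

$$E_P\,\mathbb{IF}_{jj}=-\mathbf u^T\Omega\{(\Sigma_0-\Sigma)\Omega\}^{j-2}\mathbf v=O(\epsilon^j).$$

These are the terms of the Neumann series for $-\mathbf u^T\Sigma^{-1}\mathbf v$, so the bias is $O(\epsilon^{m+1})$. Hence Aiii) holds, with every $\epsilon_i$ equal to a small constant times $\epsilon$.

By Lemma 8, the load is $O(\sigma/\epsilon^m)$. Part (a) follows from Theorem 7(a).

If $\sigma/\epsilon^m$ is bounded away from zero along a subsequence, apply Lemma 15 with $B=\mathbb{IF}_{mm}/\sigma$. Its mean is bounded there, and $\operatorname{cov}_0(\hat\psi_{m,k}/\sigma,B)=\operatorname{var}_0(B)\ge1/C$ by (6). This proves (b). ∎

**Proof (Theorem 12).** Let $\mathsf M$ denote multiplication by $b_0(1-b_0)$. The second order term of $\hat\psi$ has variance $2\operatorname{tr}(\Pi_k\mathsf M\Pi_k\mathsf M)/\{n(n-1)\}$ at $b_0$. So $\sigma^2\asymp k/n^2$.

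Use two copies of each function $V\varphi_l/\sqrt k$. The first order coefficients are $2\sqrt k\int b_0\varphi_l=O(1)$, and the second order coefficients equal $k$. So Ai) and (4) hold.

With amplitudes $\delta k^{-\beta/d}$, the cube keeps $X$ uniform and has regression function

$$b_\zeta=b_0+\delta k^{-\beta/d}\,b_0(1-b_0)\sum_l(\zeta_l+\zeta_l')\,\varphi_l/\sqrt k .$$

For small $\delta$ this lies in the model. As $\hat\psi$ is unbiased, Aiii) holds, with $C\epsilon$ in place of $\epsilon$. By Lemma 8, the load is

$$O(\sigma k^{2\beta/d})=O(k^{1/2+2\beta/d}/n).$$

It tends to zero if $k=o(n^{2d/(d+4\beta)})$, and then Theorem 7(a) applies.

Otherwise $k^{-2\beta/d}\le C\sigma$ along a subsequence. Let $D=\Pi_k-\Pi_{k/2^d}$, and let $\sigma B$ be the U-statistic with kernel $V_1D(X_1,X_2)V_2$. In the basis $\varphi$, the matrix of $D$ has bounded entries and boundedly many nonzero entries per row. So the coefficients of $B$ satisfy Aii), by Lemma 8. Moreover,

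$$|E_PB|=\|D(b-b_0)\|_2^2/\sigma\le Ck^{-2\beta/d}/\sigma\le C',$$

and

$$\operatorname{cov}_0(\hat\psi/\sigma,B)=\frac{2\operatorname{tr}(\Pi_k\mathsf MD\mathsf M)}{n(n-1)\sigma^2}\ge\frac{2\operatorname{tr}(D\mathsf MD\mathsf M)}{n^2\sigma^2}\ge\frac1C .$$

Lemma 15 completes the proof. ∎
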